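# A Quadratically Convergent Exact Penalty Method for Degenerate Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of exact penalty methods for equality-constrained optimization. The first-order penalty iteration is known to converge linearly under an error bound on the penalty function. We show that the same error bound suffices for R-quadratic convergence. We assume no constraint qualification, the solution set may be nonisolated and singular, and every Lagrange multiplier may be critical. Our method evaluates the Hessian of the Lagrangian at a randomly centered least-squares multiplier. With probability one, all but finitely many of its iterations require one such Hessian, two linear systems and two convex subproblems, and it retains the global $\mathcal O(\epsilon^{-2})$ bound of the first-order iteration. At an isolated minimizer, we prove that quadratic growth alone makes almost every multiplier noncritical. We also show that a single random multiplier can do the work of $\Omega(m)$ deterministically chosen ones, where $m$ is the number of constraints. The convergence result extends to inequality constraints.

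## 1 Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, and its exact penalty function

$$\phi(x):=f(x)+\tau\|c(x)\|_2,\qquad \tau>0.\tag{2}$$

Gollier, Diouane and Orban [11] recently showed that minimizing (2) is a competitive way to solve large instances of (1). Their method tolerates rank-deficient Jacobians and has a global complexity bound, but they leave its local rate open. This raises a basic question: when can an exact penalty method converge quadratically?

The classical answer requires a full-rank Jacobian and a second-order sufficient condition. Without full rank, Newton-type methods tend to approach *critical* multipliers, at which the reduced Hessian is singular, and then they converge only linearly [16]. Linear convergence, on the other hand, needs nothing more than an error bound on $\phi$ [7].

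We close the gap between these two sets of assumptions. Our contributions are the following:

1. We give a randomized exact penalty method that converges R-quadratically, almost surely, under the error bound alone (Theorem 7). The result also holds with inequality constraints (Corollary 12).
2. We prove that if $\phi$ grows quadratically around an isolated minimizer, then almost every multiplier is noncritical. We bound the probability of being nearly critical (Theorem 10).
3. We show that deterministic methods based on the Hessian of the Lagrangian may need $\Omega(m)$ evaluations to reduce the error by a constant factor, however close to the solution they start (Theorem 11). On the same problems, our step needs a single Hessian.

Our step differs from that of [11], and we make no claim about the rate of their solver.

Section 2 states the assumptions and Section 3 describes the algorithm. The main theorem is proved in Section 4. Section 5 treats isolated minimizers and Section 6 treats inequality constraints.

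### Related Work

Linearizing $f$ and $c$ inside (2) goes back to Fletcher [10]. The resulting iteration converges quadratically to sharp minimizers [4]. Drusvyatskiy and Lewis [7] prove linear convergence under the error bound that we use. Anitescu [2] proves linear convergence under quadratic growth and the Mangasarian–Fromovitz constraint qualification. In [3], he obtains superlinear convergence from subproblems that contain every constraint Hessian. These are nonconvex quadratically constrained programs, a class that is NP-hard. The recent quadratically convergent method of Dimou and O'Neill [6] assumes a full-rank Jacobian.

Stabilized SQP [22, 12] is the standard remedy for degeneracy; see [23] for recent developments. For equality constraints, it converges superlinearly from primal-dual starting points near a noncritical multiplier [15]. Izmailov and Solodov [14] obtain quadratic convergence without a constraint qualification by identifying the rank of the Jacobian and selecting one multiplier, under a second-order sufficient condition. These two papers are the closest to ours. Both require an isolated solution and a suitable multiplier.

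Levenberg–Marquardt methods [24, 8] allow nonisolated solutions under a Lipschitzian error bound for the system being solved. For the optimality conditions of (1), that bound can fail at every multiplier in our setting. Extensions to Hölderian bounds, such as [1, 17], give superlinear convergence for exponents above $1/2$. For smooth unconstrained minimization, the error bound forces the solution set to be a manifold [20], which is not true of (2).

Deflation [18, 13] restores quadratic convergence at singular solutions of analytic systems. It makes rank decisions, appends derivatives to the system, and uses random coefficients for genericity. Our method for (1) makes no rank decision and does not enlarge the system. Our analysis borrows a lemma of Flanders [9] on spaces of matrices, and Theorem 10 is modeled on Wegner's estimate [21].

### Notation

The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_i$ denotes the $i$th largest singular value, with $\sigma_0:=1$. The Jacobian of $c$ is $J$. We write $\mathcal L(x,y):=f(x)+y^Tc(x)$, $H:=\nabla^2_{xx}\mathcal L$, and

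$$\Phi(x,y):=\begin{pmatrix}\nabla_x\mathcal L(x,y)\\ c(x)\end{pmatrix},\qquad M(x,y):=\Phi'(x,y)=\begin{pmatrix}H(x,y)&J(x)^T\\ J(x)&0\end{pmatrix}.$$

Given a solution $x^*$, we set $\phi_*:=\phi(x^*)$, $J_*:=J(x^*)$, and $c''[d,d]:=(d^T\nabla^2c_i(x^*)d)_{i=1}^m$. The letter $C$ denotes positive constants that depend only on the problem, the algorithmic parameters and $x^*$. Its value may change from line to line.

## 2 Background

We keep $\tau$ fixed. This describes the final phase of any method whose penalty parameter is updated finitely often. The following assumption holds throughout.

**Assumption 1.** The functions $f$ and $c$ have locally Lipschitz second derivatives, and $\phi$ is bounded below. The maps $\nabla f$ and $J$ are Lipschitz with constants $L_f$ and $L_J$, and $\nu>0$ satisfies $\nu\ge L_f+\tau L_J$.

Define the model

$$\ell(u;x):=f(x)+\nabla f(x)^T(u-x)+\tau\|c(x)+J(x)(u-x)\|,$$

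which satisfies $|\phi(u)-\ell(u;x)|\le\frac\nu2\|u-x\|^2$. The first-order penalty iteration and its step length are

$$P(x):=\operatorname*{argmin}_u\ \ell(u;x)+\tfrac\nu2\|u-x\|^2,\qquad \rho(x):=\|P(x)-x\|.$$

This is the subproblem of [11] with a zero Hessian, and it reduces to a scalar secular equation. The map $P$ is continuous, and its fixed points are the stationary points of $\phi$. The optimality conditions of the subproblem provide $\hat y$ such that

$$\|\hat y\|\le\tau,\qquad \|\nabla_x\mathcal L(x,\hat y)\|=\nu\rho(x).\tag{3}$$

Strong convexity and the bound on the model error give, for all $x$ and $u$,

$$\phi(P(x))+\tfrac\nu2\|u-P(x)\|^2\le\phi(u)+\nu\|u-x\|^2.\tag{4}$$

In particular,

$$\phi(P(x))\le\phi(x)-\tfrac\nu2\rho(x)^2.\tag{5}$$

**Assumption 2.** The point $x^*$ is a local minimizer of $\phi$ with $c(x^*)=0$. With $S:=\{x:\phi(x)=\phi_*\}$, there is $\gamma\geq1$ such that

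$$\operatorname{dist}(x,S)\le\gamma\,\rho(x)\quad\text{for all $x$ near $x^*$.}\tag{6}$$

If $P$ contracts the distance to $S$ by a factor $\vartheta<1$, then (6) necessarily holds, with $\gamma=1/(1-\vartheta)$. By [7, Section 5], condition (6) is equivalent to

$$\operatorname{dist}(x,S)\le C\operatorname{dist}(0,\partial\phi(x))\quad\text{for all $x$ near $x^*$.}\tag{7}$$

Proposition 9 shows that, at an isolated minimizer, (6) follows from quadratic growth once $\tau$ exceeds the exactness threshold.

Under Assumption 2, $P(x^*)=x^*$. By (3), the set of multipliers

$$\Lambda:=\{y:\nabla_x\mathcal L(x^*,y)=0\}$$

contains a vector of norm at most $\tau$. It is an affine space parallel to $\ker J_*^T$. Let the columns of $Z$ form an orthonormal basis of $\ker J_*$. A multiplier $y$ is *critical* if the reduced Hessian $A(y):=Z^TH(x^*,y)Z$ is singular.

The following local examples, all at $x^*=0$, show what Assumption 2 allows.

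**Example 1.** Let $f=\frac12(x_3^2-x_1^2-x_2^2)$ and $c=(x_1^2-x_2^2,\ 2x_1x_2)$. Then $\|c\|=x_1^2+x_2^2$, so $\phi$ grows quadratically when $\tau>1/2$. Every reduced Hessian has the negative eigenvalue $-1-2\|y\|$. Any step that satisfies the linearized constraints merely halves $(x_1,x_2)\neq0$.

**Example 2.** Let $f=x_1^2$ and $c=x_1x_2^2$. Then $S=\{x_1=0\}$. The first component of any subgradient has magnitude at least $2|x_1|$, so (7) holds. Every multiplier is critical. At $(0,t,y)$, the residual $\|\Phi\|$ equals $|y|t^2$, while the distance to the zeros of $\Phi$ is $\min(|t|,|y|)$. Thus the Lipschitzian error bound for $\Phi$ fails at every multiplier.

**Example 3.** Let $f=0$ and $c=x_1x_2$. Then (7) holds, and $S$ is not a manifold.

## 3 Algorithm Description

### 3.1 The Trial Point

Newton-type methods carry their multiplier from one iteration to the next, which lets it drift toward the critical set. We discard it instead. At each iteration, we estimate the multiplier closest to a fresh random vector $\zeta$.

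> **Algorithm 1: Trial Point.**
>
> **Require:** $x$ with $\rho:=\rho(x)>0$, and $\zeta\in\mathbb R^m$.
>
> 1. Set $y:=\operatorname{argmin}_v\ \|\nabla f(x)+J(x)^Tv\|^2+\rho\|v-\zeta\|^2$.
> 2. With $M:=M(x,y)$, set $(s,t):=-(M^2+\rho^2I)^{-1}M\,\Phi(x,y)$ and $x^N:=x+s$.
> 3. Return $x^+:=P(x^N)$.

Line 2 is a Levenberg–Marquardt step on the optimality conditions. Line 3 acts as a second-order correction. Lines 1 and 2 amount to the symmetric quasi-definite systems

$$\begin{pmatrix}I&J^T\\ J&-\rho I\end{pmatrix}\begin{pmatrix}w\\ y-\zeta\end{pmatrix}=-\begin{pmatrix}\nabla_x\mathcal L(x,\zeta)\\0\end{pmatrix},\qquad \begin{pmatrix}\rho I&M\\ M&-\rho I\end{pmatrix}\begin{pmatrix}w'\\ (s,t)\end{pmatrix}=-\begin{pmatrix}\Phi\\0\end{pmatrix}.$$

Both inherit the sparsity of the problem, and neither needs an inertia correction.

### 3.2 The Exact Penalty Method

The outer loop tightens the tolerance superlinearly. It first tries to meet the new tolerance with the trial point. If that fails, it calls an inner loop that iterates $P$.

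> **Algorithm 2: Outer Loop.**
>
> Apply $P$ to the starting point until $\rho\le1/2$, and call the result $x_0$. For $k=0,1,\dots$:
>
> 1. Set $\rho_k:=\rho(x_k)$. If $\rho_k=0$, **stop**. Otherwise, set $\lambda_k:=\log(1/\rho_k)$.
> 2. Draw $\zeta_k$ uniformly from $[-\tau,\tau]^m$, independently of the past. Compute $x_k^+$ with Algorithm 1.
> 3. Accept $x_{k+1}:=x_k^+$ if
> $$\|x_k^+-x_k\|\le\rho_k\lambda_k,\qquad \rho(x_k^+)\le\rho_k^{4/3},\qquad \phi(x_k^+)\le\phi(x_k).\tag{8}$$
> 4. *(Inner loop.)* Otherwise, let $x_{k+1}$ be the first of $P(x_k),P^2(x_k),\dots$ at which $\rho\le\rho_k^{4/3}$.

By construction,

$$\rho_{k+1}\le\rho_k^{4/3},\qquad \lambda_k\ge(4/3)^k\log2.\tag{9}$$

This says nothing about the cost of an outer iteration, because the inner loop may be long. The main task is to prove that the inner loop is called only finitely often.

## 4 Convergence Analysis

We begin with the global guarantee and the local behavior of the inner loop. We then show that, at a generic multiplier, the null directions of $M$ follow the solution set. Finally, we analyze one trial point and assemble the results.

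### 4.1 Convergence of the Inner Loop

**Proposition 1.** *Algorithm 2 is well defined, and every accumulation point of $\{x_k\}$ is stationary for $\phi$. Let $\Delta$ be the value of $\phi-\inf\phi$ at the starting point. A point with $\rho\le\epsilon$ is reached after at most $2\Delta/(\nu\epsilon^2)$ inner iterations and $\mathcal O(\log\log(1/\epsilon))$ trial points.*

*Proof.* Accepted trial points do not increase $\phi$. By (5), each inner iteration from a point with $\rho>\epsilon$ decreases $\phi$ by more than $\nu\epsilon^2/2$. This bounds the number of such iterations and shows that each inner loop terminates. The remaining claims follow from (9) and the continuity of $\rho$. ∎

Lemmas 2 to 6 concern a fixed point $x^*$ that satisfies Assumption 2. The first is essentially the linear convergence argument of [7].

**Lemma 2.** *For $x$ near $x^*$ and $D:=\operatorname{dist}(x,S)$,*

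$$\rho(x)\le3D,\qquad \rho(P(x))\le6D,\qquad \phi(P(x))\le\phi_*+\nu D^2,\tag{10}$$

$$\phi(x)-\phi_*\ge\tfrac\nu2\rho(x)^2\ge\tfrac{\nu}{2\gamma^2}D^2,\tag{11}$$

$$\textstyle\sum_{j\ge0}\rho(P^j(x))\le C\rho(x).\tag{12}$$

*Proof.* Let $e:=\|x-x^*\|$, and take $\bar y\in\Lambda$ with $\|\bar y\|\le\tau$. Then

$$\ell(P(x);x)\ge\mathcal L(x,\bar y)+\nabla_x\mathcal L(x,\bar y)^T(P(x)-x)\ge\phi_*-Ce^2-Ce\rho(x).$$

Comparing $P(x)$ with $x^*$ in the subproblem gives $\ell(P(x);x)+\frac\nu2\rho(x)^2\le\phi_*+\nu e^2$. Hence $\rho(x)\le Ce$. In particular, $P(x)$ is near $x^*$, so $\phi(P(x))\ge\phi_*$.

Apply (4) with a point $u\in S$ nearest to $x$. We obtain the third bound in (10), and also $\|u-P(x)\|\le\sqrt2D$. This gives $\rho(x)\le3D$, and the same bound at $P(x)$ gives $\rho(P(x))\le6D$. Inequality (11) follows from (5) and (6).

Let $G_j:=\phi(P^j(x))-\phi_*$. As long as the iterates remain near $x^*$, inequalities (10), (6) and (5) give

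$$G_{j+1}\le\nu\gamma^2\rho(P^j(x))^2\le2\gamma^2(G_j-G_{j+1}).$$

Thus $G_1\le C\rho(x)^2$, and $G_j$ decreases geometrically. By (11), the steps have total length at most $C\rho(x)$. By induction, the iterates do remain near $x^*$, and (12) follows. ∎

### 4.2 Generic Multipliers

Let

$$r:=\max_{y\in\Lambda}\operatorname{rank}M(x^*,y).$$

Call $d\in\ker J_*$ *flat* if $d^TH(x^*,y)d=0$ for every $y\in\Lambda$. The proof of the next lemma is Flanders' argument [9].

**Lemma 3.** *If $y\in\Lambda$, the matrix $M(x^*,y)$ has rank $r$, and $(d,v)\in\ker M(x^*,y)$, then $d$ is flat.*

*Proof.* We have $J_*d=0$ and $d^TH(x^*,y)d=-v^TJ_*d=0$.

Let $y'\in\Lambda$ and $B:=M(x^*,y')-M(x^*,y)$. Since $\Lambda$ is affine, $M(x^*,y)+tB$ has rank at most $r$ for all $t$. Partition this symmetric matrix according to the range and kernel of $M(x^*,y)$. For small $t$, the leading $r\times r$ block is invertible, so its Schur complement must vanish. That complement is $tB_{22}+\mathcal O(t^2)$, where $B_{22}$ is the kernel block of $B$. Hence $B_{22}=0$, and therefore

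$$d^T\big(H(x^*,y')-H(x^*,y)\big)d=0.\qquad∎$$

**Lemma 4.** *If $d$ is flat and small, then $\operatorname{dist}(x^*+d,S)\le C\|d\|^{3/2}$.*

*Proof.* By flatness, $c''[d,d]$ is orthogonal to $\ker J_*^T$. Hence $\frac12c''[d,d]=-J_*w$ for some $w$ with $\|w\|\le C\|d\|^2$. Set $u:=x^*+d+w$, and fix $\bar y\in\Lambda$. Taylor expansion gives

$$c(u)=\mathcal O(\|d\|^3),\qquad \mathcal L(u,\bar y)=\phi_*+\tfrac12d^TH(x^*,\bar y)d+\mathcal O(\|d\|^3).$$

The quadratic term vanishes, so $\phi(u)\le\phi_*+C\|d\|^3$. By (11), $\operatorname{dist}(u,S)\le C\|d\|^{3/2}$. Since $\|w\|\le C\|d\|^2$, the result follows. ∎

Let $y_\zeta$ denote the orthogonal projection of $\zeta$ onto $\Lambda$.

**Lemma 5.** *If $\zeta$ is uniform on $[-\tau,\tau]^m$, then $\mathbb P\big(\sigma_r(M(x^*,y_\zeta))\le\delta\big)\le C\delta^{1/n}$ for all $\delta>0$.*

*Proof.* The case $r=0$ is trivial. Otherwise, some $r\times r$ minor $\pi(\zeta)$ of $M(x^*,y_\zeta)$ is a nonzero polynomial. Its degree is at most $n$, because only the block $H$ depends on $\zeta$. On the cube, $|\pi|\le\sigma_1^{r-1}\sigma_r\le C\sigma_r$. By [5], a nonzero polynomial of degree at most $n$ satisfies $\mathbb P(|\pi|\le\delta)\le C_\pi\delta^{1/n}$ under the uniform distribution on a convex body. ∎

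### 4.3 Analysis of the Trial Point

The next lemma is deterministic. Its parameter $K$ is needed because $x$ may be much closer to $S$ than to $x^*$.

**Lemma 6.** *Let $K\ge1$, $\rho:=\rho(x)>0$ and $\|x-x^*\|\le K\rho$, with $K^2\sqrt\rho$ sufficiently small. For any $\zeta\in[-\tau,\tau]^m$, let $y$ and $x^N$ be given by Algorithm 1, and set $g:=\sigma_r(M(x,y))$. Then*

$$|g-\sigma_r(M(x^*,y_\zeta))|\le CK\sqrt\rho,\qquad \|x^N-x^*\|\le CK^2\rho.\tag{13}$$

*If $g>0$, there is a flat $d$ with $\|x^N-x^*-d\|\le CK^3\rho^2/g$, and*

$$\operatorname{dist}(x^N,S)\le C\left(\|x^N-x^*\|^{3/2}+K^3\rho^2/g\right).\tag{14}$$

*Proof.* *The multiplier.* Write $J:=J(x)$ and $v:=y-y_\zeta$. The vector $\zeta-y_\zeta$ is orthogonal to $\ker J_*^T$, so it equals $J_*a$ with $\|a\|\le C$. The vector $b:=\nabla_x\mathcal L(x,y_\zeta)$ satisfies $\|b\|\le CK\rho$. The normal equations of line 1 read

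$$(JJ^T+\rho I)v=J(\rho a-b)+\rho(J_*-J)a.$$

With $R:=(JJ^T+\rho I)^{-1}$, we have $\|RJ\|\le1/(2\sqrt\rho)$, $\|J^TRJ\|\le1$ and $\|\rho R\|\le1$. Therefore

$$\|v\|\le CK\sqrt\rho,\qquad \|J^Tv\|\le CK\rho.$$

Since $v$ is bounded and $\|J-J_*\|\le CK\rho$, we also have $\|J_*^Tv\|\le CK\rho$. Consequently, the projection $\bar y$ of $y$ onto $\Lambda$ satisfies $\|y-\bar y\|\le CK\rho$. The first bound in (13) follows from the bound on $v$ and the local Lipschitz continuity of $M$.

*The step.* Let $M:=M(x,y)$, $\bar M:=M(x^*,\bar y)$ and $z:=(x-x^*,\,y-\bar y)$. Then $\|z\|\le CK\rho$ and $\|M-\bar M\|\le C_1K\rho$ for a constant $C_1$. Because $\Phi(x^*,\bar y)=0$, we have $\Phi(x,y)=Mz+w$ with $\|w\|\le CK^2\rho^2$. The error after the step is

$$u:=z+(s,t)=\rho^2(M^2+\rho^2I)^{-1}z-(M^2+\rho^2I)^{-1}Mw.$$

Since $M$ is symmetric,

$$\|u\|\le\|z\|+\frac{\|w\|}{2\rho}\le CK^2\rho,\qquad \|Mu\|\le\frac\rho2\|z\|+\|w\|\le CK^2\rho^2.$$

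The first block of $u$ is $x^N-x^*$, which completes (13). We also obtain $\|\bar Mu\|\le CK^3\rho^2$.

*The distance to $S$.* If $g\le2C_1K\rho$, both remaining claims follow from (13) with $d=0$. Otherwise $\sigma_r(\bar M)\ge g/2$. As $\bar y\in\Lambda$, the rank of $\bar M$ is then exactly $r$.

Let $(d,v')$ be the projection of $u$ onto $\ker\bar M$. By Lemma 3, $d$ is flat. Moreover,

$$\eta:=\|u-(d,v')\|\le2\|\bar Mu\|/g\le CK^3\rho^2/g.$$

Both $\eta$ and $\|d\|$ are at most $\|u\|$, hence small. Lemma 4 gives $\operatorname{dist}(x^N,S)\le\eta+C\|d\|^{3/2}$. Since $\|d\|\le\|x^N-x^*\|+\eta$, this proves (14). ∎

### 4.4 Convergence of the Outer Loop

Two difficulties remain. The constants above are not uniform over $S$, because ranks can change along $S$, so we must work at the limit of the iterates. That limit depends on future random draws, so we cannot assume that $\zeta_k$ is generic for it.

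**Theorem 7.** *With probability one, the following holds. If Algorithm 2 does not stop and $\{x_k\}$ has an accumulation point $x^*$ that satisfies Assumption 2, then:*

1. *$x_k\to x^*$;*
2. *the trial point is accepted at all but finitely many iterations;*
3. *for all large $k$, the errors $e_k:=\|x_k-x^*\|$ satisfy*
$$e_{k+1}\le C\,e_k^2\log^5(1/e_k).$$

*Moreover, the convergence is R-quadratic: there is $\vartheta\in(0,1)$ such that $e_k\le\vartheta^{2^k}$ for all large $k$.*

*Proof.* *Step 1: an event that does not involve the limit.* Let $M_k$ be the matrix of Algorithm 1 at iteration $k$. For $k\ge1$ and $1\le i\le n+m$, let $p_{k,i}(x)$ be the probability over $\zeta$ that Algorithm 1, called at $x$, produces a matrix with $\sigma_i<k^{-3n}$. Since $\zeta_k$ is independent of $x_k$, the event

$$\sigma_i(M_k)<k^{-3n}\quad\text{and}\quad p_{k,i}(x_k)\le k^{-2}\tag{15}$$

has probability at most $k^{-2}$. By the Borel–Cantelli lemma, almost surely (15) occurs for only finitely many pairs $(k,i)$.

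Fix such a run, and let $x^*$ be as in the statement. The rest of the proof is deterministic.

*Step 2: convergence.* Suppose that $k$ is large and $x_k$ is near $x^*$. Then $\|x_{k+1}-x_k\|\le\rho_k\lambda_k$. This follows from (8) if the trial point is accepted, and from (12) otherwise. By (9),

$$\textstyle\sum_{j\ge k}\rho_j\lambda_j\le C\rho_k\lambda_k\to0.$$

Thus a sufficiently late iterate close to $x^*$ keeps all later iterates near $x^*$, and the sequence is Cauchy. Its limit is $x^*$, and for large $k$,

$$e_k\le C\rho_k\lambda_k.\tag{16}$$

Lemma 6 therefore applies at $x_k$ with $K=C\lambda_k$.

*Step 3: the multipliers are generic.* By (9), $\lambda_k\sqrt{\rho_k}=o(k^{-3n})$. If $r\geq1$, then (13) and Lemma 5 give, for large $k$,

$$p_{k,r}(x_k)\le\mathbb P\big(\sigma_r(M(x^*,y_\zeta))\le2k^{-3n}\big)\le Ck^{-3}\le k^{-2}.$$

Here $x_k$ and $x^*$ are fixed points, and the probability is over an auxiliary variable $\zeta$. Since (15) eventually fails,

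$$\sigma_r(M_k)\ge k^{-3n}\ge1/\lambda_k$$

for large $k$. This is also true if $r=0$.

Let $D_k:=\operatorname{dist}(x_k^N,S)$ and $h_k:=\|x_k^N-x^*\|$. Lemma 6 yields

$$h_k\le C\lambda_k^2\rho_k,\qquad D_k\le C\big(h_k^{3/2}+\lambda_k^4\rho_k^2\big).\tag{17}$$

*Step 4: acceptance.* By (17), $D_k\le C\lambda_k^3\rho_k^{3/2}$. For large $k$, inequalities (10) and (11) then give

$$\rho(x_k^+)\le6D_k\le\rho_k^{4/3},\qquad \phi(x_k^+)\le\phi_*+\nu D_k^2\le\phi_*+\tfrac\nu2\rho_k^2\le\phi(x_k).$$

Only the first test in (8) can fail. Suppose that it fails at a large index $k$. The inner loop is then called, so (12), (16) and (9) give

$$e_k\le C\rho_k+e_{k+1}\le C\rho_k+C\rho_{k+1}\lambda_{k+1}\le C\rho_k.$$

Hence Lemma 6 applies with a constant $K$, and $h_k\le C\rho_k$. It follows that

$$\|x_k^+-x_k\|\le3D_k+h_k+e_k\le C\rho_k<\rho_k\lambda_k,$$

which is a contradiction. This proves the second claim.

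*Step 5: the rate.* For large $k$, we now have $x_{k+1}=P(x_k^N)$. Thus $\|x_{k+1}-x_k^N\|\le3D_k$ and $\rho_{k+1}\le6D_k$. By (16),

$$h_k\le3D_k+e_{k+1}\le3D_k+C\rho_{k+1}\lambda_{k+1}\le CD_k^{3/4}.$$

Substituting this into (17) gives $D_k\le CD_k^{9/8}+C\lambda_k^4\rho_k^2$. Since $D_k\to0$, the first term on the right can be absorbed into the left-hand side. Therefore

$$\rho_{k+1}\le6D_k\le C\lambda_k^4\rho_k^2.\tag{18}$$

Together with (16), this gives $e_{k+1}\le C\lambda_k^5\rho_k^2$. The third claim follows because $\rho_k\le3e_k$ and $t\mapsto t^2\log^5(1/t)$ is increasing near zero.

Finally, (18) implies $\lambda_{k+1}\ge2\lambda_k(1-\lambda_k^{-1/2})$ for large $k$. The series $\sum\lambda_k^{-1/2}$ converges by (9), so $\liminf2^{-k}\lambda_k>0$. With (16), this is R-quadratic convergence. ∎

By (3), such a run reaches $\|\nabla_x\mathcal L\|\le\epsilon$ and $\|c\|\le\epsilon$ after $\mathcal O(\log\log(1/\epsilon))$ evaluations, plus a number that depends on the run but not on $\epsilon$.

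**Corollary 8.** *Let $x^*$ satisfy Assumption 2, and suppose that it also locally minimizes $f+\tau_0\|c\|$ for some $\tau_0<\tau$. If Algorithm 2 starts sufficiently close to $x^*$, then almost surely it either stops at a local solution of (1) or converges to one with the properties in Theorem 7.*

*Proof.* If $\bar x\in S$ is near $x^*$, then $(\tau-\tau_0)\|c(\bar x)\|\le\phi(\bar x)-\phi_*=0$. Hence $\bar x$ is a local solution of (1) and satisfies Assumption 2. By (10), $\rho_0$ is small. The argument of Step 2 shows that the iterates remain near $x^*$ and converge. Their limit lies in $S$ by (6), and Theorem 7 applies at that limit. ∎

For $f=0$, we obtain an R-quadratically convergent method for $c(x)=0$ whenever $\|J^Tc\|\ge\kappa\|c\|\operatorname{dist}(x,S)$ near a zero, for some $\kappa>0$. This condition includes systems whose Hölderian error bound has exponent exactly $1/2$.

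## 5 Isolated Minimizers

In this section, $c(x^*)=0$ and there are $\tau_0<\tau$ and $\mu>0$ such that, near $x^*$,

$$f(x)+\tau_0\|c(x)\|\ge\phi_*,\qquad \phi(x)\ge\phi_*+\mu\|x-x^*\|^2.\tag{19}$$

### 5.1 Quadratic Growth Implies the Error Bound

**Proposition 9.** *Condition (19) implies Assumption 2. In particular, Corollary 8 applies.*

*Proof.* Let $x$ be near $x^*$, and write $e:=\|x-x^*\|$ and $\rho:=\rho(x)$. We may assume that $e>0$ and $\rho\le e/2$. Decompose $x-x^*=d+w$ with $d\in\ker J_*$ and $w\perp\ker J_*$. By (19) and (4),

$$(\tau-\tau_0)\|c(P(x))\|\le\phi(P(x))-\phi_*\le\nu e^2.$$

Since $c(P(x))=J_*w+\mathcal O(\rho+e^2)$, we obtain $\|w\|\le C(\rho+e^2)$.

Set $s:=-d/2-w$, and let $F$ be either $f-\phi_*$ or $c$. Because $x^*$ is stationary, $F'(x^*)d=0$. Taylor expansion gives

$$F(x)+F'(x)s=-\tfrac12F''(x^*)[x-x^*,w]+\mathcal O(e^3).$$

Hence $\ell(x+s;x)\le\phi_*+C(e\rho+e^3)$.

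On the other hand, $\nu(x-P(x))$ is a subgradient of $\ell(\cdot\,;x)$ at $P(x)$, and $\|s\|\le e$. Therefore

$$\ell(x+s;x)\ge\ell(P(x);x)+\nu\rho^2-\nu\rho e\ge\phi(P(x))-\nu\rho e\ge\phi_*+\tfrac14\mu e^2-\nu\rho e.$$

The two bounds give $\mu e\le C(\rho+e^2)$, which is (6) for small $e$. ∎

### 5.2 Almost Every Multiplier Is Noncritical

As Example 1 shows, (19) does not provide a multiplier with a positive semidefinite reduced Hessian. It nevertheless makes the reduced Hessian safely invertible at most multipliers.

**Theorem 10.** *Assume (19) and $\ker J_*\ne\{0\}$. Then the critical multipliers form a proper algebraic subset of $\Lambda$. If $\zeta$ is uniform on $[-\tau,\tau]^m$ and $0<\delta\le\mu$, then*

$$\mathbb P\big(\sigma_{\min}(A(y_\zeta))\le\delta\big)\le3\,n\,m^{3/2}\,\delta/\mu.\tag{20}$$

*Proof.* Let $d\in\ker J_*$ be a unit vector, and let $q(d)$ be the projection of $c''[d,d]$ onto $\ker J_*^T$. Choose $w$ such that $J_*w+c''[d,d]=q(d)$. Along the curve $x^*+td+\frac12t^2w$, for any $y\in\Lambda$,

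$$c=\tfrac12t^2q(d)+o(t^2),\qquad f=\phi_*+\tfrac12t^2\big(d^TH(x^*,y)d-y^Tq(d)\big)+o(t^2).$$

Quadratic growth therefore gives

$$2\mu\le d^TH(x^*,y)d+(\tau+\|y\|)\,\|q(d)\|.\tag{21}$$

For a flat direction, the right-hand side vanishes. Hence only $d=0$ is flat.

If $A(y)\xi=0$, then $H(x^*,y)Z\xi$ lies in the range of $J_*^T$, so $Z\xi$ extends to a null vector of $M(x^*,y)$. By Lemma 3, $A(y)$ is thus nonsingular whenever $M(x^*,y)$ has rank $r$. Consequently, $\det A$ is a nonzero polynomial on $\Lambda$, which proves the first claim.

The function $\psi(\zeta):=\sigma_{\min}(A(y_\zeta))$ is Lipschitz, and it is positive and differentiable almost everywhere. Consider such a point $\zeta$ with $\psi(\zeta)\le\delta$. Let $\xi$ be a unit eigenvector of $A(y_\zeta)$ with eigenvalue $\pm\psi(\zeta)$. The function $\zeta'\mapsto\|A(y_{\zeta'})\xi\|$ majorizes $\psi$ and touches it at $\zeta$. Their gradients therefore agree, which gives $\nabla\psi(\zeta)=\pm q(Z\xi)$. Since $\|y_\zeta\|\le\tau+\tau\sqrt m$, inequality (21) yields

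$$\|\nabla\psi(\zeta)\|\ge\frac{\mu}{3\tau\sqrt m}.\tag{22}$$

On a line parallel to a coordinate axis, $\det(A^2-t^2I)$ is a polynomial of degree at most $2n$ in the position on the line. It vanishes identically for at most finitely many $t$. Apart from those values, $\psi$ takes each value $t$ at most $2n$ times on the line. By the one-dimensional area formula, the integral of $\mathbf 1_{\{\psi\le\delta\}}|\partial_i\psi|$ along the line is at most $2n\delta$. Each coordinate has density $1/(2\tau)$, so summing over $i$ gives

$$\mathbb E\big[\mathbf 1_{\{\psi\le\delta\}}\|\nabla\psi\|\big]\le mn\delta/\tau.$$

Together with (22), this proves (20). ∎

Theorem 10 makes the analysis quantitative. When $A(y)$ is nonsingular, $M(x^*,y)$ has rank $r=n+\operatorname{rank}J_*$. Block elimination shows that $\sigma_r(M(x^*,y_\zeta))\ge\min(1,\psi(\zeta))/C$, where we set $\psi:=1$ if $\ker J_*=\{0\}$. We can apply Lemma 6 with $K=\gamma$, and its flat vector is $d=0$. For $\theta\in(0,1)$ and $0<\|x-x^*\|\le\theta^2/C$, it follows that

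$$\|x^+-x^*\|\le\frac C\theta\,\|x-x^*\|^2\quad\text{with probability at least }1-\theta.\tag{23}$$

All the estimates leading to (23) are polynomial in their data. Thus $C$ is bounded by a polynomial in $n$, $m$, the local bounds on the derivatives and their Lipschitz constants, and the following quantities and their reciprocals: $\nu$, $\tau$, $\tau-\tau_0$, $\mu$, the radius on which (19) holds, and the smallest positive singular value of $J_*$, if there is one.

### 5.3 The Role of Randomization

Consider deterministic algorithms that select a pair $(x,y)$ at each evaluation and receive $f$, $\nabla f$, $c$, $J$ and $H(x,y)$. We count the output as one evaluation. The proof below uses the resisting oracle technique of Nemirovsky [19].

**Theorem 11.** *Let $m=n\ge4$ and $R>0$. For every such algorithm, there is a problem with $f=0$ and quadratic $c$ whose unique solution $x^*$ satisfies*

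$$\|x^*\|=R,\qquad J_*=0,\qquad \|H(x,y)\|\le4\|y\|,\qquad \|c(x)\|\ge\frac{\|x-x^*\|^2}{2n^{5/2}},$$

*and for which the first $\lfloor m/4\rfloor$ points evaluated are at distance at least $R/\sqrt2$ from $x^*$.*

*Proof.* For orthonormal bases $(a_j)$ and $(b_j)$ of $\mathbb R^n$, define

$$\delta_1(x):=a_1^Tx-R/\sqrt n,\qquad \delta_j(x):=(a_j-a_{j-1})^Tx\quad(j\ge2),\qquad c(x):=\tfrac12\sum_{j=1}^n\delta_j(x)^2\,b_j.$$

The solution is $x^*=(R/\sqrt n)\sum_ja_j$. Since $a_j^T(x-x^*)=\sum_{i\le j}\delta_i(x)$, we have $\|x-x^*\|\le n\|\delta(x)\|$. Also, $\|c(x)\|\ge\|\delta(x)\|^2/(2\sqrt n)$. This proves the growth bound, and the other three properties are immediate.

We construct the bases during the run. Before evaluation $t$, the first $2t-2$ vectors of each basis are fixed. Given $(x_t,y_t)$, choose $a_{2t-1}$ and $b_{2t-1}$ so that

$$x_t\in\operatorname{span}(a_1,\dots,a_{2t-1}),\qquad y_t\in\operatorname{span}(b_1,\dots,b_{2t-1}).$$

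Then extend both orthonormal families by arbitrary $a_{2t}$ and $b_{2t}$. For $j>2t$, we have $\delta_j(x_t)=0$ and $b_j^Ty_t=0$. The answer to the evaluation therefore does not depend on the vectors still to be chosen.

If $t\le n/4$, then $x_t$ is orthogonal to at least $n/2$ of the $a_j$. Hence $\|x_t-x^*\|\ge R/\sqrt2$. ∎

On these problems, with $\tau=1$ and $\nu=4$, the constant in (23) is polynomial in $n$ and independent of $R$. Once $R$ is polynomially small, one random trial from the origin reduces the error from $R$ to $\operatorname{poly}(n)R^2$ with probability at least $0.9$.

## 6 Inequality Constraints

Suppose now that the constraints are $c_{\mathcal E}(x)=0$ and $c_{\mathcal I}(x)\le0$. For $p\in[1,\infty]$, let

$$\phi(x):=f(x)+\tau\big\|\big(c_{\mathcal E}(x),\ \max(c_{\mathcal I}(x),0)\big)\big\|_p.$$

Define $\ell$, $P$ and $\rho$ by linearizing $f$ and $c$ in this expression, with $\nu$ large enough that $|\phi(u)-\ell(u;x)|\le\frac\nu2\|u-x\|^2$. In lines 1 and 2 of Algorithm 1, retain the equalities and the inequalities with $|c_i(x)|\le\sqrt\rho$. Treat all of them as equalities, with no sign restriction on their multipliers.

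**Corollary 12.** *Theorem 7 holds for this method, with "$c(x^*)=0$" in Assumption 2 replaced by "$x^*$ is feasible".*

*Proof.* Proposition 1 and Lemma 2 use only the bound on the model error and the fact that the penalty term is a sublinear function of $c$. They remain valid, with $\bar y$ taken to be a multiplier of the subproblem at $x^*$.

Let $\tilde c$ consist of the equalities and the inequalities active at $x^*$. Near $x^*$,

$$\phi_*\le\phi(x)\le f(x)+C\|\tilde c(x)\|.\tag{24}$$

Thus $x^*$ locally minimizes an exact penalty function for the constraints $\tilde c(x)=0$, and the corresponding multiplier set is nonempty. Define $\Lambda$, $M$, $r$ and flatness with respect to $\tilde c$. Lemmas 3 and 5 are unchanged. Lemma 4 follows from (24) and (11).

If $\|x-x^*\|\le K\rho$ and $K^2\sqrt\rho$ is small, the constraints retained by Algorithm 1 are exactly those in $\tilde c$. Hence Lemma 6 holds as well. The proof of Theorem 7 uses only these lemmas, provided that in (15) we set $\sigma_i:=0$ when $i$ exceeds the order of the matrix. ∎

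In particular, neither strict complementarity nor a constraint qualification is needed.

## 7 Conclusion

The error bound that gives linear convergence of the first-order exact penalty iteration also gives R-quadratic convergence, at the price of one Hessian of the Lagrangian per iteration. At a generic multiplier, the directions in which the Newton system is singular follow the solution set, so the step does not need to correct them.

The main result is asymptotic. For nonisolated solutions, the constants depend on the limit, and we do not bound the number of rejected trial points. We have also assumed exact linear algebra and a known parameter $\nu$, and we have not tested the method numerically. Because a rejected trial point is simply discarded, Algorithm 1 could be tried inside an existing solver such as that of [11]. It remains open whether the logarithmic factor in the one-step estimate of Theorem 7 can be removed.
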